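\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\me}[3]{\langle#1|#2|#3\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Quantum Stein Paradox in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Admissible rules for independent problems may become inadmissible when the losses are added. This is Stein's paradox, and by a theorem of Gutmann it cannot occur on finite sample spaces. We show that it occurs in finite-dimensional quantum systems, and we determine for which sets of states. There are decision problems with states in two given sets that exhibit the paradox if and only if neither set is contained in a polytope of density matrices. Thus any two infinite sets of pure states admit it, already for qubits, while compact sets of full-rank states never do. For finite decision spaces, and more generally for losses of finite rank, the improvement requires entanglement: no measurement whose effects have positive partial transpose achieves it. The paradox affects standard procedures. For $n\ge3$ copies of a pure qubit state with nonnegative amplitudes, every properly randomized one-sided binomial test is admissible among all collective measurements, but the same test applied to two independent samples is inadmissible. Under squared error loss, the paradox is impossible for bounded real estimands and occurs for planar ones.
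\end{abstract}

\section{Introduction}

Statistical decision theory~\cite{Wald} was carried over to quantum systems by Holevo~\cite{Holevo}. It judges a measurement by three criteria: Bayes risk, worst case risk and admissibility. The quantum minimax theorem of Tanaka~\cite{Tanaka} ties the first two together, for general models and finite samples. That work sets the third criterion aside. The present paper shows that admissibility is where quantum and classical decision theory part ways.

Consider unrelated decision problems on independently prepared systems, and add their losses. A joint measurement lowers neither the Bayes risk for a product prior nor, under the assumptions of the quantum minimax theorem, the minimax value (Remark~\ref{rem:add}). It is natural to expect that the best one can do is to solve each problem separately. Stein~\cite{Stein} showed that this expectation fails for admissibility in the case of three normal means. However, his phenomenon needs an infinite sample space. Gutmann~\cite{Gutmann} proved that on finite sample spaces a product of admissible rules is always admissible.

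A finite-dimensional Hilbert space is the quantum counterpart of a finite sample space, so we ask whether Gutmann's theorem holds there. It does not. Our answer has three parts.
\begin{enumerate}[(i)]
\item Two sets of density matrices support Stein's paradox, for suitable submodels and losses, if and only if neither lies in a polytope of density matrices (Theorem~\ref{th:main}). No symmetry or asymptotics is involved.
\item For losses of finite rank, which include all finite decision problems and squared error on bounded sets, the improving measurement must be entangled, although the states are products and the loss is a sum (Theorem~\ref{th:ppt}).
\item The paradox occurs for ordinary randomized binomial tests (Theorem~\ref{th:test}). Under squared error loss it cannot occur for bounded real estimands, but it does for planar ones (Theorems~\ref{th:real} and~\ref{th:plane}).
\end{enumerate}

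Let us look at an example. Alice sends Bob four photons, each in the state $\cos\theta\ket{H}+\sin\theta\ket{V}$ with $0\le\theta\le\pi/2$. Bob has to say whether $\theta>\pi/4$, and he pays one for a mistake. The obvious rule is to measure each photon, follow the majority, and break a tie by a coin. Write $\ket j$ for the symmetric state with $j$ vertical photons. Then Bob says ``yes'' with the effect
\[
E=\tfrac12\kb22+\kb33+\kb44 .
\]
This rule is minimax. It is also admissible: no collective measurement of the four photons does at least as well for every $\theta$ and better for some.

Now Carol sends four more photons with an unrelated angle $\eta$ and asks the same question. Put $h_j=\binom4j^{-1/2}\ket j$ and
\[
v=h_2\otimes(h_1-h_0),\quad \xi=(h_2-h_1)\otimes(h_2-h_1),\quad
\Delta_1=\tfrac12\bigl(\kb v\xi+\kb\xi v\bigr)+\tfrac18\kb\xi\xi ,
\]
and let $\Delta_2$ be $\Delta_1$ with the two systems exchanged. Instead of voting twice, Bob may use the POVM
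\begin{equation}\label{eq:G}
\begin{aligned}
G(1,1)&=E\otimes E, & G(1,0)&=E\otimes(I-E)+\Delta_1,\\
G(0,1)&=(I-E)\otimes E+\Delta_2,\quad & G(0,0)&=(I-E)\otimes(I-E)-\Delta_1-\Delta_2 .
\end{aligned}
\end{equation}
His expected number of mistakes is then never larger, and it is strictly smaller whenever both angles differ from $0,\pi/4,\pi/2$. The absolute gain is small, but the relative gain tends to $7/24$ as $\theta=\eta\to0$. By (ii), no protocol of local measurements and classical communication (LOCC) between the two samples improves on the two votes.

The mechanism can be seen for small angles. Tilting the tie-breaking vector $\ket2$ by an amount $t$ gains a term of order $t\theta^3$ and costs one of order $t^2\theta^2$. The cost wins as $\theta\to0$, so the tilt does not dominate the vote. An entangled effect can use the coherence of the other sample to make the tilt $t\eta$. The total gain is then of order $t(\theta^3\eta+\theta\eta^3)$ and the total cost is of order $t^2\theta^2\eta^2$, so the gain wins everywhere.

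Let us comment on earlier work. The absence of a Stein effect for binomial samples goes back to Johnson~\cite{Johnson}, and Brown~\cite{Brown} described the admissible rules on finite sample spaces by stepwise Bayes procedures. The sufficiency half of (i) is an extension of Gutmann's theorem. Its proof uses the principle of Arrow, Barankin and Blackwell~\cite{ABB} that admissible points of a polytope are Bayes for a positive prior. On the quantum side, Salmon, Strelchuk and Arvidsson-Shukur~\cite{Salmon} study James--Stein shrinkage for Gaussian states, which are infinite-dimensional. Ferrie and Blume-Kohout~\cite{Ferrie} show that maximum likelihood tomography of a single state is inadmissible. The well-known advantages of joint measurements on product states~\cite{PW,Bennett} concern ensembles in which the subsystems are correlated. For independent preparations, individual measurements are known to be optimal for mutual information~\cite{FungChau}. We know of no earlier instance of Stein's paradox for finite-dimensional systems.

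Section~2 gives two lemmas of convex geometry, and Section~3 fixes the decision-theoretic setting. The characterization (i) is proved in Section~4, and restricted classes of POVMs are treated in Section~5. Section~6 deals with testing and estimation. Two of the proofs are deferred to the Appendix.

\section{Preliminary}

We call a real function \emph{improving} if it is nonpositive and not identically zero.

\begin{lemma}\label{lem:prior}
Let $C_0$ be a closed convex cone in a finite-dimensional space $F$ of real functions on a set $\Theta$. Suppose that $C_0$ contains no improving function. Then for each $\theta_0\in\Theta$ there is a finitely supported probability $\pi$ with $\pi(\theta_0)>0$ and $\int f\,\rmd\pi\ge0$ for all $f\in C_0$.
\end{lemma}

\begin{proof}
We may assume that $F$ contains the constants. The nonnegative functions form a closed pointed cone $F^+$, which has a compact convex base. The base is disjoint from $-C_0$. Strict separation gives a linear functional $\ell$ that is nonnegative on $C_0$ and positive on $F^+\setminus\{0\}$. Hence $\ell$ is an interior point of the dual cone of $F^+$.

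This dual cone is the closure of the convex cone generated by the evaluations $\mathrm{ev}_\theta$, and a convex set has the same interior as its closure. So, for small $\varepsilon>0$, the functional $\ell-\varepsilon\,\mathrm{ev}_{\theta_0}$ is a finite nonnegative combination of evaluations. Normalizing $\ell$ gives $\pi$.
\end{proof}

All Hilbert spaces in this paper are finite-dimensional. A \emph{state} is a density matrix. For a projection $P$ we write $V_P$ for the space of Hermitian matrices $X$ with $X=PXP$.

\begin{definition}
A set $\St$ of states is \emph{polytopal} if it is contained in the convex hull of finitely many states $\tau_1,\dots,\tau_r$.
\end{definition}

The $\tau_x$ need not commute or belong to $\St$. Statistically, the definition says that $\St$ can be prepared from a classical experiment with a finite sample space: one observes $x$ and emits $\tau_x$. The next lemma recognizes such sets by comparing coherences with populations.

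\begin{lemma}\label{lem:poly}
A set $\St$ of states is polytopal if and only if for every vector $q$ there is a constant $c(q)>0$ such that
\begin{equation}\label{eq:coh}
\|\rho q\|\le c(q)\,\me q\rho q\qquad\text{for all }\rho\in\St .
\end{equation}
\end{lemma}

The proof is in Appendix~A. It is a local-to-global argument in the spirit of Klee's characterizations of polyhedra~\cite{Klee}.

\section{Quantum statistical decision theory}

\subsection{Models, loss functions and POVMs}

A \emph{decision problem} consists of a family of states $\{\rho(\theta):\theta\in\Theta\}$ on $\Hi$, a measurable decision space $U$, and a loss $w(\theta,u)\ge0$ that is bounded and measurable in $u$ for each $\theta$. The set $\Theta$ is arbitrary. The problem \emph{has states in $\St$} if $\rho(\theta)\in\St$ for all $\theta$. A decision rule is a POVM $\bM$ on $U$. When $U=\{0,1\}$ we identify the rule with the \emph{test} $E=M(1)$.

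\begin{example}\label{ex:poly}
Finite sets of states and commuting families are polytopal. Compact sets of full-rank states are polytopal by Lemma~\ref{lem:poly}. A pure state in a polytope of states must be a vertex, so a set of pure states is polytopal only if it is finite. Tensor products and partial traces preserve the property. Hence $\{\rho^{\otimes n}:\rho\in\St\}$ is polytopal if and only if $\St$ is.
\end{example}

\subsection{Risk functions and admissibility}

The risk of $\bM$ is $R_\bM(\theta)=\int w(\theta,u)\,\Tr\rho(\theta)M(\rmd u)$.

\begin{definition}
A POVM $\bN$ \emph{dominates} $\bM$ if $R_\bN-R_\bM$ is improving. A POVM is \emph{admissible} if no POVM dominates it.
\end{definition}

Since the POVMs form a convex set,
\[
C(\bM)=\{\lambda(R_\bN-R_\bM):\ \lambda\ge0,\ \bN\text{ a POVM}\}
\]
is a convex cone. The rule $\bM$ is admissible exactly when $C(\bM)$ contains no improving function. This cone need not be closed, just as a linear image of the positive semidefinite cone need not be~\cite{Pataki}. The paradox comes from improving functions in its closure.

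\subsection{Product problems}

The \emph{product} of $m$ problems has the states $\bigotimes_i\rho_i(\theta_i)$ with $(\theta_i)\in\prod_i\Theta_i$, the decision space $\prod_iU_i$, and the loss $\sum_iw_i(\theta_i,u_i)$. Every POVM on $\bigotimes_i\Hi_i$ is allowed. We say that \emph{Stein's paradox occurs} if $\bM_1,\dots,\bM_m$ are admissible and $\bM_1\otimes\dots\otimes\bM_m$ is not.

Let $m=2$, and let $\bG$ be a POVM for the product problem with marginals $G^1(B)=G(B\times U_2)$ and $G^2(B)=G(U_1\times B)$. For a Hermitian matrix $Y$ on $\Hi_2$ put
\begin{equation}\label{eq:f}
\begin{aligned}
G^1_Y(B)&=\Tr_2\bigl[G^1(B)(I\otimes Y)\bigr],\\
f_Y(\theta)&=\int w_1(\theta,u)\,\Tr\rho_1(\theta)G^1_Y(\rmd u)-(\Tr Y)R_{\bM_1}(\theta).
\end{aligned}
\end{equation}
The map $Y\mapsto f_Y$ is linear. If $\sigma$ is a state, then $\bG^1_\sigma$ is a POVM for the first problem, and so $f_\sigma\in C(\bM_1)$. For a state $\rho$ on $\Hi_1$ we define $\bG^2_\rho$ in the same way. The risk of $\bG$ at $(\theta,\eta)$ is the risk of $\bG^1_{\rho_2(\eta)}$ at $\theta$ plus the risk of $\bG^2_{\rho_1(\theta)}$ at $\eta$.

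\begin{remark}\label{rem:add}
Averaging the last identity over a product prior shows that the optimal Bayes risk is additive. Suppose that the $\Theta_i$ and $U_i$ are compact metric spaces and that the models and losses are continuous. Then the minimax value of each problem is the supremum of its optimal Bayes risks~\cite{Tanaka}, so the minimax value is additive too.
\end{remark}

\section{Quantum Gutmann theorem and its converse}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $m\ge2$, and let $\St_1,\dots,\St_m$ be nonempty sets of states on finite-dimensional Hilbert spaces. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item For all decision problems with states in $\St_1,\dots,\St_m$, every product of admissible POVMs is admissible.
\item At most one of the sets $\St_i$ is not polytopal.
\end{enumerate}
If (ii) fails, the paradox occurs for identifiable models with two decisions and bounded losses. If moreover the $\St_i$ are closed, the parameter spaces can be taken to be compact metric spaces, with continuous models and losses.
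\end{theorem}

All our impossibility results rest on the following reduction.

\begin{lemma}\label{lem:red}
Let $\bG$ dominate $\bM_1\otimes\bM_2$, where $\bM_1$ is admissible. Suppose that the functions $f_{\rho_2(\eta)}$, $\eta\in\Theta_2$, lie in a finite-dimensional closed convex cone $C_0\subseteq C(\bM_1)$. Then $\bG^2_\rho$ dominates $\bM_2$ for some state $\rho$.
\end{lemma}

\begin{proof}
Let $D=R_\bG-R_{\bM_1\otimes\bM_2}\le0$, and let $D(\theta_0,\eta_0)<0$. Take $\pi$ from Lemma~\ref{lem:prior} and put $\rho=\int\rho_1(\theta)\pi(\rmd\theta)$. Then
\[
R_{\bG^2_\rho}(\eta)-R_{\bM_2}(\eta)=\int D(\theta,\eta)\,\pi(\rmd\theta)-\int f_{\rho_2(\eta)}\,\rmd\pi\le0,
\]
and the inequality is strict at $\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, (ii)$\Rightarrow$(i)]
Let $m=2$, and let $\St_2$ lie in the convex hull of $\tau_1,\dots,\tau_r$. For any $\bG$, the cone generated by $f_{\tau_1},\dots,f_{\tau_r}$ is closed, lies in $C(\bM_1)$, and contains every $f_{\rho_2(\eta)}$. If $\bG$ dominated $\bM_1\otimes\bM_2$, Lemma~\ref{lem:red} would contradict the admissibility of $\bM_2$. For larger $m$, start with the set that may fail to be polytopal and attach the other problems one at a time.
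\end{proof}

For the converse we need admissible tests that have an improving tangent direction. They are supplied by the next lemma, which is proved in Appendix~B.

\begin{lemma}\label{lem:tests}
Let $\rho_1,\rho_2,\dots$ be states, $q$ a unit vector, and $b_j>0$ numbers with $0<\me q{\rho_j}q=o(b_j)$. Suppose that all subsequences of $(\rho_j)$ have the same linear span. Then there are a cofinite set of indices $J$, signs $\epsilon_j\in\{\pm1\}$ for $j\in J$, a projection $\Pi$ with $\Pi q=q$, and a matrix $B\in V_\Pi$ with the following properties.
\begin{enumerate}[(i)]
\item $\epsilon_j(b_j-\Tr\rho_jB)\ge b_j/2$ for all $j\in J$.
\item If a test $E'$ satisfies $\epsilon_j\Tr\rho_j(E'-\Pi/2)\le0$ for all $j\in J$, then equality holds for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}, (i)$\Rightarrow$(ii)]
Suppose that $\St_1$ and $\St_2$ are not polytopal. Giving the other problems one parameter value and zero loss, we may assume $m=2$.

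\emph{Step 1: two sequences.} Let $\St$ be either of the two sets. By Lemma~\ref{lem:poly} there are a unit vector $q$ and states $\rho_j\in\St$ with $\|\rho_jq\|>j\me q{\rho_j}q$. In particular $\rho_jq\ne0$, so $a_j:=\me q{\rho_j}q>0$. Along a subsequence, $\rho_j$ converges and $\rho_jq/\|\rho_jq\|$ converges to a unit vector $p$. Write
\[
\me p{\rho_j}q=b_j+i\gamma_j\qquad(b_j,\gamma_j\text{ real}).
\]
Then $(b_j+i\gamma_j)/\|\rho_jq\|\to1$. Passing to a further subsequence, we may assume that the $\rho_j$ are distinct and that
\begin{equation}\label{eq:abg}
0<a_j\le b_j\le1,\qquad |\gamma_j|\le b_j/2,\qquad a_j/b_j\to0 .
\end{equation}
Since $b_j^2\le a_j$, also $b_j\to0$. Finally we pass to a subsequence whose span has the least possible dimension. All its subsequences then have the same span.

\emph{Step 2: weights.} Choose terms $z_1,z_2,z_3,\dots$ alternately from the two sequences, with increasing indices in each, so that
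\[
a(z_l)/b(z_l)\le b(z_k)\qquad\text{for all }k<l .
\]
This is possible by \eqref{eq:abg}. Discard the other terms and put $\lambda(z_l)=b(z_1)\cdots b(z_l)$. If $z$ precedes $z'$, then $a(z')\le b(z)b(z')$ and $\lambda(z')\le\lambda(z)b(z')$. From now on a subscript $i=1,2$ indicates an object belonging to the $i$-th sequence. For any term of the first sequence and any term of the second, the last two inequalities and $a\le b$ give
\begin{equation}\label{eq:weights}
\lambda_1a_2+\lambda_2a_1\le2(\lambda_1+\lambda_2)\,b_1b_2 .
\end{equation}

\emph{Step 3: the two problems.} Apply Lemma~\ref{lem:tests} to each sequence. Take $\Theta=J$ and $U=\{0,1\}$. At a parameter with weight $\lambda$ and sign $\epsilon$, the loss is $\lambda$ for the wrong decision and $0$ for the right one, where decision $1$ is wrong if $\epsilon=1$ and decision $0$ is wrong if $\epsilon=-1$. Changing a test from $E$ to $E'$ changes the risk by $\lambda\epsilon\,\Tr\rho(E'-E)$. By Lemma~\ref{lem:tests}(ii), the tests $E_i=\Pi_i/2$ are admissible.

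\emph{Step 4: the joint POVM.} Put $A_i=B_i-\kb{q_i}{p_i}$, so that $\Pi_iA_i=A_i$. For $t>0$ let
\[
T_1=\tfrac12A_1\otimes\kb{p_2}{q_2},\qquad T_2=\tfrac12\kb{p_1}{q_1}\otimes A_2,\qquad
\Delta_i=t(T_i+T_i^*)+4t^2T_i^*T_i .
\]
Define $\bG$ as in \eqref{eq:G}, with $E_1$ in the first factor and $E_2$ in the second. With $\hat\Pi=\Pi_1\otimes I$ we have $\hat\Pi T_1=T_1$, and hence
\[
G(1,0)\ge\tfrac14\hat\Pi+\Delta_1=\bigl(\tfrac12\hat\Pi+2tT_1\bigr)^*\bigl(\tfrac12\hat\Pi+2tT_1\bigr)\ge0 .
\]
Similarly $G(0,1)\ge0$. Also $G(0,0)\ge\frac14I-\Delta_1-\Delta_2\ge0$ for small $t$. So $\bG$ is a POVM, and its marginal tests are $E_1\otimes I+\Delta_1$ and $I\otimes E_2+\Delta_2$.

\emph{Step 5: its risk.} Let $\rho$ and $\sigma$ be states of the first and the second model. Put $e_1=b_1-\Tr\rho B_1$ and $K=\max_i\|A_i\|^2$. Then $\Tr\rho A_1=-e_1-i\gamma_1$, and therefore
\[
\Tr(\rho\otimes\sigma)\Delta_1=-t(e_1b_2+\gamma_1\gamma_2)+t^2a_2\,\Tr\rho A_1^*A_1 .
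\]
Lemma~\ref{lem:tests}(i) and \eqref{eq:abg} give $\epsilon_1\Tr(\rho\otimes\sigma)\Delta_1\le-\frac t4b_1b_2+Kt^2a_2$. The same holds with the indices exchanged. By \eqref{eq:weights}, the risk of $\bG$ minus that of the product rule is at most
\[
(\lambda_1+\lambda_2)\,b_1b_2\,\bigl(-\tfrac t4+2Kt^2\bigr).
\]
For small $t$ this is negative at every pair of parameters.

If the $\St_i$ are closed, adjoin to each model the limit of its sequence, with zero loss. Since $\lambda\to0$, the loss is continuous on the resulting compact space, and admissibility is unaffected. The limit state annihilates $q_i$. So the risk difference is zero when either parameter is the limit point.
\end{proof}

\begin{corollary}
Fix any sample sizes. Stein's paradox occurs for suitable decision problems with states in any two infinite sets of pure states, and in particular for two qubits. It never occurs for finite sets, commuting families or compact sets of full-rank states.
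\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:main} with Example~\ref{ex:poly}.
\end{proof}

\section{Restricted classes of POVMs}

As stressed in \cite{Tanaka}, an experimenter often has access only to a subclass of POVMs. Call a POVM on $\bigotimes_i\Hi_i$ \emph{PPT} if each effect remains positive under the transpose on any single factor $\Hi_i$. This class contains all separable POVMs~\cite{Peres}, hence all LOCC protocols with any number of rounds, and also their limits.

A loss has \emph{finite rank} if $w(\theta,u)=\sum_{l=1}^r\alpha_l(\theta)\beta_l(u)$ with bounded measurable functions $\beta_l$. Every loss on a finite decision space has finite rank, and so does squared error on a bounded subset of a Euclidean space.

\begin{theorem}\label{th:ppt}
Let $\bM_1,\dots,\bM_m$ be admissible for finite-dimensional problems with losses of finite rank. Then no PPT POVM dominates $\bM_1\otimes\dots\otimes\bM_m$.
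\end{theorem}

No assumption is made on the models, so polytopes are no longer available. We obtain the closed cone required by Lemma~\ref{lem:red} in another way.

\begin{lemma}\label{lem:closed}
Let $L\subseteq C(\bM_1)$ be a finite-dimensional linear space, and let $Q$ be a projection on $\Hi_2$. Suppose that
\begin{enumerate}[(a)]
\item $f_Y\in L$ whenever $Q^\perp YQ^\perp=0$;
\item $f_\sigma\notin L$ for every state $\sigma$ supported on $\ran Q^\perp$.
\end{enumerate}
Then the $f_\sigma$, for all states $\sigma$, lie in a finite-dimensional closed convex cone contained in $C(\bM_1)$.
\end{lemma}

\begin{proof}
The functions in (b) form a compact convex set $\mathcal B$ that is disjoint from $L$. Its image in the quotient by $L$ is compact and avoids $0$, so it generates a closed cone. Hence the sum of $L$ and the cone generated by $\mathcal B$ is closed. This sum lies in $C(\bM_1)$. By (a), it contains $f_\sigma=f_{\sigma-Q^\perp\sigma Q^\perp}+f_{Q^\perp\sigma Q^\perp}$ for every state $\sigma$.
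\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ppt}]
We use induction on $m$, the case $m=1$ being the definition of admissibility. Regard the product of the last $m-1$ problems as the second problem, and suppose that a PPT POVM $\bG$ dominates. Every $\bG^2_\rho$ is again PPT. By Lemma~\ref{lem:red}, it suffices to verify the hypotheses of Lemma~\ref{lem:closed}.

We first reduce to finitely many decisions. We use Richter's theorem~\cite{Richter}: given a finite measure and finitely many integrable functions, some finitely supported positive measure gives them the same integrals. The marginal $\bG^1$ has a density $g(u)$ with respect to $\Tr\,G^1$. After removing a null set, $g(u)$ and its partial transpose are positive. Apply Richter's theorem to the entries of $g$ and of the $\beta_lg$. This replaces $\bG^1$ by a finitely supported POVM with PPT effects and the same functions $f_Y$. Likewise $\bM_1$ has the same risk as a finitely supported POVM. Below we consider only POVMs on the union of these two finite supports.

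The POVMs with risk $R_{\bM_1}$ form a convex set. Choose a member $\bM^*$ for which the sum of the ranks of the effects is largest, and let $P_u$ project onto $\ran M^*(u)$. By convexity, the $u$-th effect of every member lies in $V_{P_u}$. Let $L$ be the space of functions
\[
\theta\mapsto\sum_uw_1(\theta,u)\,\Tr\rho_1(\theta)Z_u,\qquad Z_u\in V_{P_u},\quad\sum_uZ_u=0 .
\]
Since $\{M^*(u)+\varepsilon Z_u\}$ is a POVM for small $\varepsilon$, we have $L\subseteq C(\bM_1)$. Let $Q$ project onto the subspace of those $e\in\Hi_2$ for which
\[
G^1(u)(x\otimes e)=0\qquad\text{for all $u$ and all }x\in\ker P_u .
\]

To prove (a), let $e\in\ran Q$ and $x\in\ker P_u$, and let $x'\in\Hi_1$, $e'\in\Hi_2$ be arbitrary. By definition $\me{x'\otimes e'}{G^1(u)}{x\otimes e}=0$. Let $\Gamma$ denote the transpose on $\Hi_2$. The matrix $G^1(u)^\Gamma$ is positive and has expectation zero in $x\otimes\bar e$, so it annihilates this vector. Thus
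\[
\me{x'\otimes e}{G^1(u)}{x\otimes e'}=\me{x'\otimes\bar e'}{G^1(u)^\Gamma}{x\otimes\bar e}=0 .
\]
If $Q^\perp YQ^\perp=0$, then $Y$ is a combination of matrices $\kb e{e'}$ and $\kb{e'}e$ with $e\in\ran Q$. The two identities show that $G^1_Y(u)x=0$, so $G^1_Y(u)\in V_{P_u}$. Taking $Z_u=G^1_Y(u)-(\Tr Y)M^*(u)$ gives $f_Y\in L$.

To prove (b), suppose that $\sigma$ is a state with $f_\sigma\in L$. Then $-\varepsilon f_\sigma=R_\bN-R_{\bM_1}$ for some $\varepsilon>0$ and some POVM $\bN$. The POVM $(\bN+\varepsilon\bG^1_\sigma)/(1+\varepsilon)$ has risk $R_{\bM_1}$, so $G^1_\sigma(u)\in V_{P_u}$. This means that $\Tr\,G^1(u)(\kb xx\otimes\sigma)=0$ for $x\in\ker P_u$. By positivity, $\ran\sigma\subseteq\ran Q$. Hence $\sigma$ is not supported on $\ran Q^\perp$.
\end{proof}

\section{Connection with standard procedures}

The losses in the proof of Theorem~\ref{th:main} were tailored to the models. We now turn to the two most common losses.

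\subsection{Binomial tests}

Take $n$ copies of $\cos\theta\ket H+\sin\theta\ket V$, with $0\le\theta\le\pi/2$. Fix $\theta_*\in(0,\pi/2)$ and test $\theta\le\theta_*$ against $\theta>\theta_*$ under $0$--$1$ loss. Compressing a POVM to the symmetric subspace does not change its risk, so we work on that subspace. The state is
\[
\Psi_\theta=\sum_{j=0}^n\binom nj^{1/2}\sin^j\theta\,\cos^{n-j}\theta\,\ket j .
\]
For $0\le k\le n$ and $0<s<1$ put
\[
E=s\kb kk+\sum_{j>k}\kb jj .
\]
These are the properly randomized, uniformly most powerful tests for the binomial count of outcomes $V$.

\begin{theorem}\label{th:test}
Each test $E$ is admissible among all POVMs on the $n$ copies. If $\max(k,n-k)\ge2$, and in particular if $n\ge3$, then using $E$ on each of two independent samples is inadmissible.
\end{theorem}

\begin{proof}
Suppose that a test $E'$ is nowhere worse than $E$. As $\theta\to0$ we have $\|E'^{1/2}\Psi_\theta\|^2=O(\theta^{2k})$. Expanding in powers of $\theta$ gives $E'\ket j=0$ for $j<k$. In the same way, $\theta\to\pi/2$ gives $(I-E')\ket j=0$ for $j>k$. Hence $E'$ has the form of $E$ with some $s'$ in place of $s$. The null hypothesis forces $s'\le s$, and the alternative forces $s'\ge s$. So $E$ is admissible.

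Now let $k\ge2$. Put $h_j=\binom nj^{-1/2}(\tan\theta_*)^{-j}\ket j$ and
\[
v=h_k\otimes(h_1-h_0),\qquad\xi=(h_k-h_{k-1})\otimes(h_2-h_1).
\]
The vector $v$ lies in the range of $E\otimes(I-E)$, so $E\otimes(I-E)\ge K^{-1}\kb vv$ for some $K>0$. For $0<t\le1/K$ let
\[
\Delta_1=t\bigl(\kb v\xi+\kb\xi v\bigr)+Kt^2\kb\xi\xi .
\]
Let $\Delta_2$ be $\Delta_1$ with the factors exchanged, and define $\bG$ by \eqref{eq:G}. Then $G(1,0)\ge K^{-1}\kb{v+Kt\xi}{v+Kt\xi}\ge0$, and likewise $G(0,1)\ge0$. Both $\Delta_i$ are supported on the range of $(I-E)\otimes(I-E)$. Hence $G(0,0)\ge0$ for small $t$, and $\bG$ is a POVM.

For $\theta,\eta<\pi/2$ put $x=\tan\theta/\tan\theta_*$ and $y=\tan\eta/\tan\theta_*$. Since $\langle h_j|\Psi_\theta\rangle=x^j\cos^n\theta$, the expectation of $\Delta_1$ in $\Psi_\theta\otimes\Psi_\eta$ is $(\cos\theta\cos\eta)^{2n}$ times
\[
2t\,x^{2k-1}(x-1)\,y(y-1)^2+Kt^2x^{2k-2}(x-1)^2y^2(y-1)^2 .
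\]
Let $\epsilon(x)=1$ for $x\le1$ and $\epsilon(x)=-1$ for $x>1$. Multiply the last expression by $\epsilon(x)$ and add the symmetric term. With $\Lambda=xy\,|x-1|\,|y-1|$, the risk of $\bG$ minus that of the product rule is $(\cos\theta\cos\eta)^{2n}$ times
\begin{equation}\label{eq:diff}
-t\Lambda\Bigl\{2x^{2k-2}|y-1|+2y^{2k-2}|x-1|-Kt\Lambda\bigl(\epsilon(x)x^{2k-4}+\epsilon(y)y^{2k-4}\bigr)\Bigr\}.
\end{equation}
This vanishes when $\Lambda=0$. Let $\Lambda>0$ and, by symmetry, $x\le y$. If $y>1$, then $\epsilon(x)x^{2k-4}+\epsilon(y)y^{2k-4}\le0$. If $y<1$, the subtracted term is at most $2y^{2k-2}|x-1|$, because $Kt\le1$ and $\Lambda\le y^2|x-1|$. In both cases \eqref{eq:diff} is negative. By continuity the difference is nonpositive also when an angle equals $\pi/2$.

If $n-k\ge2$, exchange $H$ with $V$ and exchange the two decisions. This moves the point $\theta_*$ to the other hypothesis. That is harmless, since the expectations of both $\Delta_i$ vanish when either angle equals $\theta_*$.
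\end{proof}

\begin{example}
The majority vote of the Introduction has $n=4$, $k=2$, $s=1/2$ and $\theta_*=\pi/4$. Its worst case risk is $1/2$. By continuity at $\theta_*$ no test does better, so it is minimax.

Take inverses on the ranges, and write $W=(I-E)\otimes(I-E)$. Then
\[
\me v{(E\otimes(I-E))^{-1}}v=\me v{W^{-1}}v=\tfrac5{12},\qquad\me\xi{W^{-1}}\xi=\bigl(\tfrac7{12}\bigr)^2 .
\]
So $K=1/2$ is allowed. For $t=1/2$ the norm of $W^{-1/2}(\Delta_1+\Delta_2)W^{-1/2}$ is at most
\[
2\Bigl[\tfrac7{12}\sqrt{\tfrac5{12}}+\tfrac18\bigl(\tfrac7{12}\bigr)^2\Bigr]<1 .
\]
Thus \eqref{eq:G} is a POVM. As $x=y\to0$, the risk of the two votes is $6x^4+o(x^4)$, while \eqref{eq:diff} is $-\frac74x^4+o(x^4)$. This gives the relative gain $7/24$.
\end{example}

\begin{remark}
The risk can be reduced by an arbitrarily large factor. Take $n=k=2$ and $\tau=\tan\theta_*$. The least allowed $K$ is $(1+2\tau^2)/(2s\tau^6)$, and for small $s$ we may take $t=1/K$. As $x=y\to0$, the product rule has risk $2s\tau^4x^4+o(x^4)$, and \eqref{eq:diff} is $-2x^4/K+o(x^4)$. The ratio of the two risks tends to $1/(1+2\tau^2)$.
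\end{remark}

\subsection{Estimation under squared error loss}

By a \emph{real estimation problem} we mean one in which $U$ is a compact interval and $w(\theta,u)=(u-g(\theta))^2$ for some function $g:\Theta\to U$. The model is arbitrary.

\begin{theorem}\label{th:real}
If all but at most one of $m$ finite-dimensional problems are real estimation problems, then every product of admissible POVMs is admissible.
\end{theorem}

\begin{proof}
By induction it suffices to take $m=2$, with the first problem a real estimation problem. We verify the hypotheses of Lemma~\ref{lem:closed} with $L=\{0\}$ for any $\bG$. Lemma~\ref{lem:red} then finishes the proof. After compressing all POVMs, we may assume that the ranges of the $\rho_1(\theta)$ span $\Hi_1$.

If no state $\sigma$ has $f_\sigma=0$, take $Q=0$. Otherwise choose such a state with maximal support, and let $Q$ project onto that support. Then (b) holds by maximality.

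For (a), put $X=\int u\,G^1(\rmd u)$ and $Z=\int u^2G^1(\rmd u)$, so that $Z\ge X^2$. Put also
\[
X_\sigma=\Tr_2[X(I\otimes\sigma)],\qquad W=(Z-X^2)+(X-X_\sigma\otimes I)^2 .
\]
Following Personick~\cite{Personick}, consider the spectral measure of $X_\sigma$, which is a POVM on $U$. It has the same mean as $\bG^1_\sigma$, and comparing second moments shows that its risk is
\[
R_{\bM_1}(\theta)-\Tr(\rho_1(\theta)\otimes\sigma)W .
\]
Since $\bM_1$ is admissible, the last trace vanishes for all $\theta$. So both positive summands of $W$ vanish on $\Hi_1\otimes\ran Q$. It follows that
\[
X(I\otimes Q)=X_\sigma\otimes Q,\qquad Z(I\otimes Q)=X_\sigma^2\otimes Q .
\]
Therefore $Q^\perp YQ^\perp=0$ implies $f_Y=(\Tr Y)f_\sigma=0$.
\end{proof}

Thus Stein's original setting, with many real parameters, shows no paradox in finite dimension. Two complex parameters are enough to produce one. Let $p_0,p_1,q_1,q_2$ be an orthonormal basis of $\mathbf C^4$. Let $\Theta=U$ be the closed unit disc, let $w(z,u)=|u-z|^2$, and take the pure states proportional to
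\[
\Psi_z=p_0+|z|^2(p_1+zq_1+z^2q_2).
\]
Let $\bM$ give the estimate $0$ with the effect $P=\kb{p_0}{p_0}+\kb{p_1}{p_1}$. For $k=0,1,2,3$, let it give the estimate $u_k=i^k/2$ with the effect $\kb{v_k}{v_k}$, where $v_k=(q_1+i^kq_2)/2$.

\begin{theorem}\label{th:plane}
In this problem $\bM$ is admissible and $\bM\otimes\bM$ is inadmissible.
\end{theorem}

\begin{proof}
For a POVM $\bN$ put $T=\int u\,N(\rmd u)$ and $Z=\int|u|^2N(\rmd u)$. Then
\[
r_\bN(z):=\|\Psi_z\|^2\bigl(R_\bN(z)-|z|^2\bigr)=\me{\Psi_z}Z{\Psi_z}-2\re\,\bar z\me{\Psi_z}T{\Psi_z}.
\]
For $\bM$ we have $Z=(I-P)/4$ and $T=\frac12\kb{q_1}{q_2}$, so $r_\bM(z)=|z|^6(1-3|z|^2)/4$.

Suppose that $r_\bN\le r_\bM$. At $z=0$ we get $\me{p_0}Z{p_0}=0$, so $N(U\setminus\{0\})p_0=0$. Then $r_\bN(z)=|z|^4\bigl(\me{p_1}Z{p_1}+O(|z|)\bigr)$, so $N(U\setminus\{0\})p_1=0$ too. Compress $\bN$ to the span of $q_1,q_2$. Let $\nu(u)$ be its density with respect to its trace $\mu$, a measure of total mass $2$. Since $|\nu_{12}|\le1/2$, the average of $r_\bN$ over $|z|=1$ is
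\[
\int\bigl(|u|^2-2\re(u\,\nu_{12}(u))\bigr)\,\rmd\mu\ \ge\int(|u|^2-|u|)\,\rmd\mu\ \ge-\tfrac12 .
\]
The average of $r_\bM$ is $-1/2$, so equality holds throughout. Hence, almost everywhere, $|u|=1/2$, $\nu_{12}=\bar u$ and $\nu_{11}=\nu_{22}=1/2$. The normalization $\int\nu_{12}\,\rmd\mu=0$ gives $\int u\,\rmd\mu=0$. Thus $Z=(I-P)/4$, $T_{11}=T_{22}=0$ and $T_{12}=1/2$. It follows that $r_\bN-r_\bM=-2|z|^6\re(\bar z^2T_{21})$. This is nonpositive on the disc only if $T_{21}=0$. So $\bM$ is admissible.

In $\bM\otimes\bM$, the effect of $(u_k,0)$ is the sum of $\kb\phi\phi$ over $\phi=v_k\otimes p_0$ and $\phi=v_k\otimes p_1$. Replace the first of these vectors by
\[
v_k\otimes p_0+\tfrac14i^{-k}\,p_1\otimes p_1 ,
\]
and make the symmetric change in the effect of $(0,u_k)$. Since $\sum_ki^kv_k=0$, the sum of the effects increases by $\frac12\kb{p_1\otimes p_1}{p_1\otimes p_1}$. Subtracting this from the effect $P\otimes P$ of $(0,0)$ gives a POVM.

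At $(z,\zeta)$, and up to the factor $\|\Psi_z\|^{-2}\|\Psi_\zeta\|^{-2}$, the probability that the first estimate equals $u_k$ changes by
\[
\tfrac14|z|^4|\zeta|^2\,\re\bigl(i^{-k}z+(-1)^kz^2\bigr)+\tfrac1{16}|z\zeta|^4 .
\]
The change is taken from the estimate $0$, and $w(z,u_k)-w(z,0)=\frac14-\re(i^{-k}z)$. Multiplying and summing over $k$ gives $-\frac12|z|^6|\zeta|^2+\frac1{16}|z\zeta|^4$. Adding the symmetric term, the total change in risk is the same factor times
\[
-\tfrac12|z\zeta|^2\bigl(|z|^4+|\zeta|^4-\tfrac14|z\zeta|^2\bigr).
\]
This is nonpositive, and negative when $z\zeta\ne0$.
\end{proof}

\section{Concluding remarks}

In finite dimension, what excludes Stein's paradox is the possibility of preparing the states from a finite classical experiment. Without it, an entangled measurement can uniformly improve on admissible solutions of two unrelated problems. Neither the Bayes risk for product priors nor the minimax value detects this advantage.

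The scope of the results should be kept in mind. The converse part of Theorem~\ref{th:main} selects a submodel and a loss. It does not say that every admissible rule of a non-polytopal model is affected, as Theorem~\ref{th:real} shows. The effect also belongs to the boundary of the state space, since depolarizing noise of any positive strength makes a model polytopal. We have not determined the largest possible gain in a given problem, and we do not know whether Theorem~\ref{th:ppt} holds for losses of infinite rank.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}

For a single state $\tau$, either $\me q\tau q>0$ or $\tau q=0$. So \eqref{eq:coh} holds for a finite set of states, and by the triangle inequality for its convex hull.

Conversely, assume \eqref{eq:coh}. It extends to the convex cone $\mathcal K$ generated by $\St$. We prove the following claim by downward induction on the rank of the projection $P$.

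\medskip\noindent\emph{Claim.} There is a cone $\Gamma$ generated by finitely many positive semidefinite matrices such that $\mathcal K\subseteq\Gamma+V_P$.
\medskip

The claim is trivial for $P=I$. For $P=0$ it gives the lemma, after the generators are normalized to have trace one. Let $P\ne I$, let $\mathcal K_P$ be the closure of $\mathcal K+V_P$, and consider the compact set
\[
\Sigma=\{X\in\mathcal K_P:\ PXP=0,\ \|X\|=1\}.
\]

Fix $X\in\Sigma$. Every $q\in\ker P$ is annihilated by $V_P$, so $\|Xq\|\le c(q)\me qXq$. Thus the compression of $X$ to $\ker P$ is positive semidefinite, and its kernel $\mathcal N_0$ is annihilated by $X$. Taking a Schur complement, we see that for large $\lambda$ the matrix $A=X+\lambda P$ is positive definite on $\mathcal N_0^\perp$ and zero on $\mathcal N_0$. Let $P'$ project onto $\mathcal N_0^\perp$. Then $P'\ge P$ and $X\in V_{P'}$. Since $X\notin V_P$, we have $P'\ne P$.

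By induction, $\mathcal K\subseteq\Gamma'+V_{P'}$ for some $\Gamma'$ as in the claim. The right side is a finitely generated cone. It is therefore closed, and it contains $\mathcal K_P$. For $Y\in\mathcal K_P$ it also contains $Y-X$. By Carath\'eodory's theorem, $Y-X$ is a nonnegative combination of linearly independent generators. There are only finitely many such sets of generators, so we can write
\[
Y-X=Y'+Z,\qquad Y'\in\Gamma',\quad Z\in V_{P'},\quad\|Z\|\le c\|Y-X\|,
\]
with $c$ independent of $Y$.

Choose a cube in $V_{P'}$ that is centered at $A$ and consists of positive semidefinite matrices. Let $\Gamma''$ be the cone generated by its vertices. If $Y$ is close enough to $X$, then $A+Z$ lies in the cube, and
\[
Y=Y'+(A+Z)-\lambda P\in\Gamma'+\Gamma''+V_P .
\]

Finitely many such neighborhoods cover $\Sigma$. Let $\Gamma$ be the sum of the corresponding cones $\Gamma'+\Gamma''$, with $\Gamma=\{0\}$ if $\Sigma$ is empty. For each $Y\in\mathcal K$, the matrix $Y-PYP$ is zero or a positive multiple of an element of $\Sigma$. Hence $Y\in\Gamma+V_P$. \qed

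\section{Proof of Lemma~\ref{lem:tests}}

Since $x\mapsto\|\rho_j^{1/2}x\|$ is a seminorm,
\[
\mathcal N=\{x:\ \me x{\rho_j}x=o(b_j)\}
\]
is a subspace, and it contains $q$. Let $\Pi$ project onto $\mathcal N$. The matrices $\xi_j=\Pi\rho_j\Pi/b_j$ are nonzero and tend to $0$. Choose a basis $\xi_{j_1},\dots,\xi_{j_r}$ of their span and write
\[
\xi_j=\sum_{l=1}^r\kappa_l(j)\,\xi_{j_l}.
\]
The number $b_j\kappa_l(j)$ is the value at $\rho_j$ of a linear functional, and it is nonzero for $j=j_l$. All subsequences of $(\rho_j)$ have the same span, so it vanishes for only finitely many $j$.

For each $\mathbf e\in\{\pm1\}^r$ choose $B^{\mathbf e}\in V_\Pi$ with $\Tr\,\xi_{j_l}B^{\mathbf e}=1-\mathbf e_l$ for all $l$. Then choose $j_0>\max_lj_l$ so large that all $\kappa_l(j_0)\ne0$ and
\[
|\Tr\,\xi_jB^{\mathbf e}|\le\tfrac12\qquad\text{for all $j\ge j_0$ and all }\mathbf e .
\]
Put $J=\{j_1,\dots,j_r\}\cup\{j:j\ge j_0\}$. Define $\epsilon_{j_l}=-\mathrm{sign}\,\kappa_l(j_0)$, and $\epsilon_j=1$ for $j\ge j_0$. Let $B=B^{\mathbf e}$ with $\mathbf e_l=\epsilon_{j_l}$. Since $b_j-\Tr\rho_jB=b_j(1-\Tr\,\xi_jB)$, property (i) follows.

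Let $E'$ be as in (ii). For $j\ge j_0$ we have $\Tr\rho_jE'\le\frac12\Tr\rho_j\Pi=o(b_j)$. So every eigenvector of $E'$ with a positive eigenvalue lies in $\mathcal N$, that is, $E'\in V_\Pi$. Put
\[
d_j=\Tr\,\xi_j(E'-\Pi/2)=\Tr\rho_j(E'-\Pi/2)/b_j .
\]
Then $\epsilon_jd_j\le0$ on $J$, and
\[
0\ge d_{j_0}=\sum_l\kappa_l(j_0)\,d_{j_l}=\sum_l|\kappa_l(j_0)|\,(-\epsilon_{j_l}d_{j_l}).
\]
Every term of the last sum is nonnegative, so all the $d_{j_l}$ vanish. Since the $\xi_{j_l}$ form a basis, $d_j=0$ for all $j$. \qed

\end{document}
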